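\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,thm-restate,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\Var}{\mathcal{X}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Prg}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\op}{\mathtt{f}}
\newcommand{\done}{\checkmark}
\newcommand{\after}{\mathbin{\bullet}}
\newcommand{\cstep}{\longrightarrow_{\mathrm{c}}}
\newcommand{\sstep}{\longrightarrow_{\mathrm{s}}}
\newcommand{\instn}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\While}{\textsc{While}}

\title{Correctness and Completeness of\\ Symbolic SOS in One Calculation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Correctness and Completeness of Symbolic SOS in One Calculation}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
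Symbolic execution runs a program on expressions in place of values.
Voogd, Johnsen, Kl{\o}vstad, Rot and Silva proved that every specification
in their \emph{symbolic SOS} rule format yields a symbolic semantics that is
correct and complete for the concrete one. We give a simpler proof of this
theorem. When the recursive definition of the symbolic semantics is
evaluated at a state satisfying the current path condition, it turns into
the recursive definition of the concrete semantics, which has only one
solution. The calculation needs just the ordinary substitution lemma. It
does not use determinism, so the underlying bisimulation result holds for
arbitrary sets of symbolic SOS rules.
\end{abstract}

\section{Introduction}\label{sec:intro}
Symbolic execution analyzes many runs of a program at once, by computing
with expressions over unknown inputs~\cite{king}. Its results can be trusted
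when symbolic runs and concrete runs describe the same behavior. De Boer and
Bonsangue~\cite{deboer} divide this requirement into \emph{correctness} and
\emph{completeness}. Voogd, Johnsen, Kl{\o}vstad, Rot and Silva~\cite{voogd}
establish both properties for all languages specified in their rule format,
\emph{symbolic SOS}. Their main theorem says that the identity on programs
is a \emph{syncrete bisimulation} between the concrete and the symbolic
semantics of a specification.

Their proof starts from a substitution lemma and a meta-substitution lemma,
both derived from laws of the term monad. An induction on programs then
builds a concrete transition from a symbolic one and, in a second argument,
a symbolic transition from a concrete one. Each direction sets up a pair of
meta-substitutions, checks that the two semantics select the same pair of
rules, and determines which of these rules applies.

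We avoid matching transitions by working with the \emph{set} of all
successors of a configuration. In each semantics this set is defined by one
recursive equation, and we show that evaluation at an initial state carries
the symbolic equation to the concrete one. The resulting equality of sets
contains both halves of the bisimulation. The technique is the familiar one
of \emph{fusion}~\cite{meijer,meertens}, and the theorem is that
of~\cite{voogd}. Our contribution is to see that the first proves the second
in a few lines.

\paragraph{Contributions}
We provide (i)~a self-contained proof of the main theorem of~\cite{voogd}
and its corollary (Theorem~\ref{thm:main} and Corollary~\ref{cor:paths})
through a single identity (Lemma~\ref{lem:inst}); and (ii)~by the same
proof, the theorem for arbitrary sets of symbolic SOS rules, including
nondeterministic ones (Section~\ref{sec:extensions}). The proofs are given
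in full in Appendix~\ref{app:proofs} and rely on no cited result.

\section{Overview}\label{sec:overview}
A concrete configuration $(p,s)$ consists of a program and a state, which
maps variables to values. A symbolic configuration $(p,\sigma,\varphi)$
consists of a program, a map $\sigma$ from variables to expressions, and a
Boolean \emph{path condition}~$\varphi$. Evaluating the expressions of
$\sigma$ in $s$ gives a concrete state $s\after\sigma$. To
\emph{instantiate} a set of symbolic configurations at $s$, we discard those
whose path condition fails in $s$ and evaluate the others.

\begin{example}[A Step in \While]\label{ex:max}
Let $p=\mathtt{if}\ (x<y)\ \{x:=y\}\ \{\mathtt{skip}\}$ and
$\sigma=[x\mapsto x+1,\,y\mapsto y]$. After simplifying path conditions and
omitting unsatisfiable ones, the successors of $(p,\sigma,\top)$ are
\[
 (x:=y,\ \sigma,\ x+1<y)
 \qquad\text{and}\qquad
 (\mathtt{skip},\ \sigma,\ \neg(x+1<y)).
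\]
Instantiating at $s=[x\mapsto 1,\,y\mapsto 5]$ leaves only
$(x:=y,\,[x\mapsto 2,\,y\mapsto 5])$. This is the concrete successor of
$(p,s\after\sigma)$.
\end{example}

The outcome is the same in general, for two reasons. First, all premises of
a rule have the same input as its conclusion. So $\sigma$ and $\varphi$ are
fixed parameters of the recursion that computes one step, and only the
program varies. Second, the path condition of a conclusion is a conjunction
of $\varphi$, the rule's test, and the path conditions of the premises. For
$s\models\varphi$, a conclusion therefore survives instantiation exactly
when the test succeeds and all its premises survive. The instantiated
successors of a program can thus be computed from those of its arguments,
and the recipe for doing so is the concrete semantics.

The properties we are after concern symbolic paths
\begin{equation}\label{eq:spath}
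 (p_0,\sigma_0,\varphi_0)\sstep\cdots\sstep(p_k,\sigma_k,\varphi_k),
 \qquad (\sigma_0,\varphi_0)=(\mathrm{id},\top),
\end{equation}
and concrete paths
\begin{equation}\label{eq:cpath}
 (p_0,s_0)\cstep\cdots\cstep(p_k,s_k).
\end{equation}
We take them from~\cite{deboer,voogd}.

\subsubsection{Correctness.}
For each path~\eqref{eq:spath} and each $s_0\models\varphi_k$, the states
$s_j=s_0\after\sigma_j$ form a path~\eqref{eq:cpath}, and no other concrete
path of length $k$ starts at $(p_0,s_0)$.

\subsubsection{Completeness.}
For each path~\eqref{eq:cpath} there is a path~\eqref{eq:spath} with
$s_j=s_0\after\sigma_j$ and $s_0\models\varphi_j$ for all $j\le k$.

\section{Preliminaries}\label{sec:prelim}
We work in the setting of~\cite{voogd}. Fix sets $\Var$ of program variables
and $\Val$ of values, and four sets of operators of finite arity: $\Sigma$
for programs, $E$ for expressions, $P$ for predicates, and $B$ for logical
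connectives. An $m$-ary operator of $E$, $P$ or $B$ is interpreted as a map
$\Val^m\to\Val$, $\Val^m\to\{\mathsf T,\mathsf F\}$ or
$\{\mathsf T,\mathsf F\}^m\to\{\mathsf T,\mathsf F\}$, respectively. Among
the connectives are the usual $\top$, $\neg$ and $\land$.

For a set $Y$, let $\EE Y$ be the set of \emph{expressions}, that is,
$E$-terms over $Y$. The set $\BB Y$ of \emph{Boolean expressions} is built
by connectives from predicates applied to such terms. The closed
$\Sigma$-terms form the set $\Prg$ of \emph{programs}. A constant
$\done\in\Sigma$ stands for termination, and each $\op\in\Sigma$ has a
\emph{guard} $\beta(\op)\in\BB\Var$.

A map $\theta\colon Y\to\Val$ acts on $e\in\EE Y\cup\BB Y$ by evaluation,
and a map $\theta\colon Y\to\EE\Var$ acts by substitution. In both cases we
write $\theta(e)$ for the result, and for $u\colon Z\to\EE Y$ we put
\[
 (\theta\after u)(z)=\theta(u(z))\qquad(z\in Z).
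\]
A \emph{concrete state} is a map $s\colon\Var\to\Val$, and $s\models\gamma$
means $s(\gamma)=\mathsf T$. A \emph{symbolic state} is a map
$\sigma\colon\Var\to\EE\Var$. Note that $s\after\mathrm{id}=s$.

\section{Symbolic Rule Format}\label{sec:format}
The next two definitions recall~\cite[Definitions~1 and~2]{voogd}. The
symbols $\mathsf x_i,\mathsf y_i$ are distinct placeholders for programs,
and $\mathsf a,\mathsf b_i$ are distinct placeholders for states.

\begin{definition}[Symbolic SOS Rule]\label{def:rule}
A \emph{rule} for an $n$-ary operator $\op\neq\done$ and a set
$W\subseteq\{1,\dots,n\}$ has the form
\[
 \frac{\bigl((\mathsf x_i,\mathsf a)\longrightarrow
        (\mathsf y_i,\mathsf b_i)\bigr)_{i\in W}
   \qquad
   \bigl((\mathsf x_i,\mathsf a)\longrightarrow
        (\done,\mathsf b_i)\bigr)_{i\notin W}
   \qquad \gamma}
 {(\op(\mathsf x_1,\dots,\mathsf x_n),\mathsf a)\longrightarrow(t,u)}
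\]
Its \emph{trigger} is $\gamma\in\BB\Var$. Its \emph{target} $t$ is a
$\Sigma$-term, possibly $\done$, over $\mathsf x_1,\dots,\mathsf x_n$ and
the $\mathsf y_i$ with $i\in W$. Its \emph{output} is a map
$u\colon\Var\to\EE Y_n$, where
$Y_n=\{\mathsf a,\mathsf b_1,\dots,\mathsf b_n\}\times\Var$.
\end{definition}

\begin{definition}[Symbolic SOS Specification]\label{def:spec}
A set of rules is a \emph{specification} if it has exactly two rules for
each such $\op$ and $W$, one with trigger $\beta(\op)$ and one with trigger
$\neg\beta(\op)$.
\end{definition}

From now on $\Xi$ is any set of rules. We say so explicitly when it has to
be a specification.

Filling in the programs of a rule does not involve states, so we do it once
for both semantics. Given $p=\op(p_1,\dots,p_n)$ and
$\vec q=(q_1,\dots,q_n)\in\Prg^n$, let $\Xi(p,\vec q)$ be the set of triples
\[
 \bigl(\gamma,\ t[\mathsf x_i\mapsto p_i,\,\mathsf y_i\mapsto q_i]_i,\ u\bigr)
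\]
obtained from the rules in $\Xi$ for $\op$ and $W=\{i\mid q_i\neq\done\}$.

States are filled in by ordinary evaluation or substitution. Given states
$\rho$ and $\vec\rho=(\rho_1,\dots,\rho_n)$, all concrete or all symbolic,
let $[\rho,\vec\rho]$ be the map on $Y_n$ with
$(\mathsf a,x)\mapsto\rho(x)$ and $(\mathsf b_i,x)\mapsto\rho_i(x)$. Then
$[\rho,\vec\rho]\after u$ is a state of the same kind. In the terminology
of~\cite{voogd}, it is the result of applying the meta-substitution
$\mathsf a\mapsto\rho$, $\mathsf b_i\mapsto\rho_i$ to the output $u$.

\section{Concrete Semantics}\label{sec:concrete}
We present the transition relation through its successor sets.

\begin{definition}[Concrete Semantics]\label{def:concrete}
For a concrete state $r$, define $C_r(p)$ by recursion on
$p=\op(p_1,\dots,p_n)$, where $n\ge0$:
\begin{equation}\label{eq:C}
 C_r(p)=\left\{\,(p',\,[r,\vec r]\after u)\ \middle|\
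 \begin{array}{l}
  (q_i,r_i)\in C_r(p_i)\text{ for all }i,\\
  (\gamma,p',u)\in\Xi(p,\vec q),\quad r\models\gamma
 \end{array}\right\}.
\end{equation}
We write $(p,r)\cstep(p',r')$ for $(p',r')\in C_r(p)$.
\end{definition}

For fixed $r$, Equation~\eqref{eq:C} has only one solution $C_r$: two
solutions that agree on $p_1,\dots,p_n$ agree on $\op(p_1,\dots,p_n)$.

If $\Xi$ is a specification, this is the semantics
of~\cite[Definition~4]{voogd}. In that case $r$ satisfies exactly one of the
two triggers in $\Xi(p,\vec q)$ whenever $p\neq\done$. By induction,
$C_r(p)$ is then a singleton if $\done$ does not occur in $p$, and is empty
otherwise. In particular, $\cstep$ is deterministic.

\section{Symbolic Semantics}\label{sec:symbolic}
A symbolic step records the trigger in the path condition, where a concrete
step tests it.

\begin{definition}[Symbolic Semantics]\label{def:symbolic}
For a symbolic state $\sigma$ and $\varphi\in\BB\Var$, define
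$S_{\sigma,\varphi}(p)$ by recursion on $p=\op(p_1,\dots,p_n)$ as the set
\begin{equation}\label{eq:S}
 \left\{\,\bigl(p',\,[\sigma,\vec\sigma]\after u,\,
   \varphi\land\sigma(\gamma)\land{\textstyle\bigwedge_i}\varphi_i\bigr)
 \ \middle|\
 \begin{array}{l}
  (q_i,\sigma_i,\varphi_i)\in S_{\sigma,\varphi}(p_i)\text{ for all }i,\\
  (\gamma,p',u)\in\Xi(p,\vec q)
 \end{array}\right\}.
\end{equation}
We write $(p,\sigma,\varphi)\sstep(p',\sigma',\varphi')$ for
$(p',\sigma',\varphi')\in S_{\sigma,\varphi}(p)$.
\end{definition}

If $\Xi$ is a specification, each choice of premises gives two successors,
with conjuncts $\sigma(\beta(\op))$ and $\neg\sigma(\beta(\op))$. This is
the semantics of~\cite[Definition~7]{voogd}.

The only fact about expressions that we need is the substitution lemma of
elementary logic.

\begin{restatable}[Substitution Lemma]{lemma}{substlemma}\label{lem:subst}
For $s\colon\Var\to\Val$, $\theta\colon Y\to\EE\Var$ and
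$e\in\EE Y\cup\BB Y$, we have $s(\theta(e))=(s\after\theta)(e)$.
\end{restatable}

\begin{definition}[Instantiation]\label{def:inst}
The \emph{instantiation} of a set $A$ of symbolic configurations at a
concrete state $s$ is
\begin{equation}\label{eq:inst}
 \instn{A}{s}=\{\,(p,s\after\sigma)\mid
   (p,\sigma,\varphi)\in A,\ s\models\varphi\,\}.
\end{equation}
\end{definition}

Instantiation turns~\eqref{eq:S} into~\eqref{eq:C}. This gives the general
form of Example~\ref{ex:max}.

\begin{restatable}[Instantiation Lemma]{lemma}{instlemma}\label{lem:inst}
For any set of symbolic SOS rules, any program $p$, symbolic state $\sigma$
and path condition $\varphi$, and any $s\models\varphi$,
\[
 \instn{S_{\sigma,\varphi}(p)}{s}=C_{s\after\sigma}(p).
\]
\end{restatable}

We now recall~\cite[Definition~8]{voogd}. It is stated there for
deterministic $\cstep$, but its clauses make sense without that assumption.

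\begin{definition}[Syncrete Bisimulation]\label{def:bisim}
A relation $R\subseteq\Prg\times\Prg$ is a \emph{syncrete bisimulation} if
the following hold for all $(p,q)\in R$, all $\sigma$ and $\varphi$, and all
$s\models\varphi$:
\begin{enumerate}
\item each step $(p,s\after\sigma)\cstep(p',s')$ is matched by a step
 $(q,\sigma,\varphi)\sstep(q',\sigma',\varphi')$ with $s'=s\after\sigma'$,
 $s\models\varphi'$ and $(p',q')\in R$;
\item each step $(q,\sigma,\varphi)\sstep(q',\sigma',\varphi')$ with
 $s\models\varphi'$ is matched by a step
 $(p,s\after\sigma)\cstep(p',s\after\sigma')$ with $(p',q')\in R$.
\end{enumerate}
\end{definition}

For the identity relation, these clauses are the two inclusions of
Lemma~\ref{lem:inst}.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
For every set of symbolic SOS rules, and in particular for every symbolic
SOS specification, the identity on $\Prg$ is a syncrete bisimulation between
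$\cstep$ and $\sstep$.
\end{restatable}

\begin{restatable}[Correctness and Completeness]{corollary}{pathcor}
\label{cor:paths}
For every symbolic SOS specification, $\sstep$ is correct and complete with
respect to $\cstep$. For an arbitrary set of symbolic SOS rules the same
holds, except that the concrete path in the definition of correctness need
not be unique.
\end{restatable}

For specifications, these are Theorem~1 and Corollary~1 of~\cite{voogd}.

\section{Extensions}\label{sec:extensions}
The calculation has two further uses. Neither is needed for the results
above.

\paragraph{Nondeterminism.}
Voogd et al.\ name nondeterministic and concurrent programs as a direction
for further work. Theorem~\ref{thm:main} covers those that can be described
by rules as in Definition~\ref{def:rule}. For example, interleaving
$p_1\parallel p_2$ is given by two rules for each $W\subseteq\{1,2\}$, both
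with trigger $\top$. The first has output $x\mapsto(\mathsf b_1,x)$, and its
target is $\mathsf y_1\parallel\mathsf x_2$ if $1\in W$ and $\mathsf x_2$
otherwise. The second is its mirror image. One restriction of the format
remains: a rule has a premise for every argument, so an argument without
successors blocks the whole program.

\paragraph{Coverage.}
Let $\Xi$ be a specification, let $\done$ not occur in $p$, and let
$s\models\varphi$. Then $s$ satisfies the path condition of exactly one
successor of $(p,\sigma,\varphi)$. To see this, read~\eqref{eq:C},
\eqref{eq:S} and~\eqref{eq:inst} as multisets, with one occurrence for each
choice of occurrences to the right of the bar. The proof of
Lemma~\ref{lem:inst} remains valid, since it only rewrites conditions and
outputs and reindexes the surviving premises. The induction in
Section~\ref{sec:concrete} shows that the multiset $C_{s\after\sigma}(p)$
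has size one, so exactly one symbolic successor survives.

Every successor also has $\varphi$ as a conjunct of its path condition.
Hence these path conditions are pairwise exclusive and their disjunction is
equivalent to $\varphi$. This is~\cite[Proposition~1]{voogd}, proved there
by two further inductions. The assumption on $\done$, implicit there, is
needed because a program containing $\done$ has no successors.

\section{Related Work}\label{sec:related}
Voogd et al.~\cite{voogd} introduced the rule format, its two semantics and
syncrete bisimulation, building on the stateful SOS of Goncharov et
al.~\cite{goncharov}. Theirs is the only earlier proof of the theorem that
we know of. We compare the two proofs in Section~\ref{sec:discussion}.

King~\cite{king} already described symbolic execution as commuting with
instantiation, and Lemma~\ref{lem:inst} is a one-step form of that property.
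De Boer and Bonsangue~\cite{deboer} prove correctness and completeness for
particular languages, using a substitution lemma and induction on
computations. Our passage from steps to paths is the same standard
induction. Definition~\ref{def:inst} also has precedents. Jacobs et
al.~\cite{verifast}, for instance, interpret symbolic states by a partial
map that is undefined when the path condition fails.

Keidel et al.~\cite{keidel} prove abstract interpreters sound by sharing one
interpreter between the concrete and the abstract semantics. Ayoun et
al.~\cite{soteria} obtain soundness of symbolic interpreters from soundness
of monadic primitives, including nondeterministic ones. Both exploit, as we
do, that the two semantics have a common shape. They work with interpreters,
whereas our statement concerns a rule format.

Meijer et al.~\cite{meijer} and Meertens~\cite{meertens} develop the method
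we follow: to identify the composite of a map and a recursively defined
function, check which recursion it satisfies. Equations~\eqref{eq:C}
and~\eqref{eq:S} use the subterms $p_i$ as well as the results computed from
them, so they define paramorphisms in the sense of Meertens.

\section{Discussion}\label{sec:discussion}
Our proof and that of~\cite[Appendix~A]{voogd} share two ingredients:
evaluation commutes with substitution, and programs admit structural
induction. We use the latter in the form of uniqueness for~\eqref{eq:C}.
Three parts of the earlier argument are no longer needed.
\begin{itemize}
\item \emph{The two simulation arguments.} We construct no transition of one
 semantics from a transition of the other. Both clauses of the bisimulation
 are read off from one equality.
\item \emph{The analysis of rule selection.} We do not compare sets of
 terminating premises or split on the guard. Instantiation leaves programs
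 unchanged, so $\Xi(p,\vec q)$ passes through the calculation without being
 inspected. This is why Definition~\ref{def:spec} can be dropped from the
 theorem.
\item \emph{The meta-substitution lemma and the monad laws.} The output of a
 rule is a family of ordinary terms over $Y_n$, so one substitution lemma
 serves for outputs and triggers alike.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
For symbolic SOS rules, instantiating the definition of a symbolic step at a
state satisfying the path condition yields the definition of a concrete
step. This proves the bisimulation theorem of Voogd et al., and with it
correctness and completeness. The requirement that rules come in
complementary pairs enters these results only through the uniqueness of the
concrete path.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:subst}}
\substlemma*
\begin{proof}
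We use induction on $e$. For a variable, the claim is the definition of
$s\after\theta$. For $e=g(e_1,\dots,e_m)$ with $g$ in $E$, $P$ or $B$, the
two sides apply the interpretation of $g$ to the arguments $s(\theta(e_j))$
and $(s\after\theta)(e_j)$, respectively. These agree by the induction
hypothesis. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inst}}
\instlemma*
\begin{proof}
Fix $\sigma$, $\varphi$ and $s\models\varphi$. Put $r=s\after\sigma$ and
$D(p)=\instn{S_{\sigma,\varphi}(p)}{s}$, and write $s\after\vec\sigma$ for
$(s\after\sigma_1,\dots,s\after\sigma_n)$. By definition,
$s\after[\sigma,\vec\sigma]=[r,s\after\vec\sigma]$. So Lemma~\ref{lem:subst},
applied to each $u(x)$ and to $\gamma$, gives
\begin{gather*}
 s\after([\sigma,\vec\sigma]\after u)=[r,s\after\vec\sigma]\after u,\\
 s\models\varphi\land\sigma(\gamma)\land{\textstyle\bigwedge_i}\varphi_i
 \iff r\models\gamma\ \text{ and }\ s\models\varphi_i\text{ for all }i.
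\end{gather*}
Instantiating~\eqref{eq:S} at $s$ therefore yields, for
$p=\op(p_1,\dots,p_n)$,
\begin{align*}
 D(p)
 &=\left\{\,(p',\,[r,s\after\vec\sigma]\after u)\ \middle|\
 \begin{array}{l}
  (q_i,\sigma_i,\varphi_i)\in S_{\sigma,\varphi}(p_i)
   \text{ and }s\models\varphi_i\text{ for all }i,\\
  (\gamma,p',u)\in\Xi(p,\vec q),\quad r\models\gamma
 \end{array}\right\}\\
 &=\left\{\,(p',\,[r,\vec r]\after u)\ \middle|\
 \begin{array}{l}
  (q_i,r_i)\in D(p_i)\text{ for all }i,\\
  (\gamma,p',u)\in\Xi(p,\vec q),\quad r\models\gamma
 \end{array}\right\},
\end{align*}
where the second equality is the definition of $D(p_i)$, with
$r_i=s\after\sigma_i$. Thus $D$ solves Equation~\eqref{eq:C}, whose only
solution is $C_r$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\mainthm*
\begin{proof}
When $R$ is the identity, the first clause of Definition~\ref{def:bisim}
says that $C_{s\after\sigma}(p)\subseteq\instn{S_{\sigma,\varphi}(p)}{s}$
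for $s\models\varphi$, and the second is the reverse inclusion. Both hold by
Lemma~\ref{lem:inst}. \qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:paths}}
\pathcor*
\begin{proof}
By Theorem~\ref{thm:main}, both clauses of Definition~\ref{def:bisim} hold
for the identity. We use them with $s=s_0$.

Take a path~\eqref{eq:spath} with $s_0\models\varphi_k$. Each $\varphi_j$
with $j<k$ is a conjunct of $\varphi_{j+1}$, so $s_0$ satisfies them all.
The second clause then gives
$(p_j,s_0\after\sigma_j)\cstep(p_{j+1},s_0\after\sigma_{j+1})$ for all
$j<k$. For a specification this path is unique, since $\cstep$ is
deterministic (Section~\ref{sec:concrete}).

Take a path~\eqref{eq:cpath}. The conditions $s_j=s_0\after\sigma_j$ and
$s_0\models\varphi_j$ hold for $j=0$. If they hold for some $j<k$, the first
clause supplies a symbolic step to some
$(p_{j+1},\sigma_{j+1},\varphi_{j+1})$ for which they hold again. \qed
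\end{proof}

\end{document}
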